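# SPLITTING METHODS IN ARBITRARY ORDER FOR THE SYMMETRIC LINEAR COMPLEMENTARITY PROBLEM: STABLE CONVERGENCE AND A SHARP CONDITION ON SWEEP LENGTHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study block splitting methods for the linear complementarity problem with a symmetric, possibly indefinite, matrix $M$. The block and the splitting may change freely from step to step, provided that the splittings are uniformly bounded and uniformly regular. Two characterizations are obtained.

The first concerns the matrix. Consider iterates along which the associated quadratic stays bounded below. They converge in every order, for every constant vector and under all summable perturbations, if and only if each principal submatrix of $M$ has the same rank as the columns containing it. For such matrices, the length of an unperturbed path is bounded in terms of the decrease of the quadratic.

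The second concerns the order. Let the $j$-th sweep through the variables take $m_j\ge 6$ steps. The iterates converge for all symmetric problems whose quadratic is bounded below on the nonnegative orthant if and only if
$$\frac{1/m_1+\dots+1/m_j}{\log(m_1+\dots+m_j)}\to\infty .$$
Otherwise the projected Gauss–Seidel iterates can be unbounded on such a problem with six variables. Applications to convex quadratic programs are given.

AMS (MOS) Subject Classifications: 90C20, 90C33

Key Words: Convergence, linear complementarity problem, matrix splitting, free steering, nonconvex quadratic programming, finite length.

## SIGNIFICANCE AND EXPLANATION

Large complementarity problems are often solved by updating a few variables at a time, in an order decided during the computation. Convergence theory for nonconvex problems normally requires each variable to be revisited within a fixed number of steps. We identify the symmetric matrices for which this requirement can be dropped, even in the presence of summable errors. For the class of all symmetric matrices, we determine exactly how far it can be relaxed.

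## 1. INTRODUCTION

Pang (Ref. 1) characterized the convergence of a basic iterative scheme for the linear complementarity problem LCP$(q,M)$:
$$w(x):=q+Mx\ge0,\qquad x\ge0,\qquad x^Tw(x)=0,$$
where $M$ is a symmetric $n\times n$ matrix. For a fixed regular splitting, his condition is that
$$f(x)=q^Tx+\tfrac12x^TMx \tag{1}$$
be bounded below for $x\ge0$. He obtained convergence of $\{x^k\}$ for nondegenerate $M$, and of $\{Mx^k\}$ for positive semi-definite $M$. To treat Lagrangian relaxation, he also let the splitting change cyclically. Luo and Tseng later proved convergence of $\{x^k\}$ for positive semi-definite $M$ (Ref. 2), for every symmetric $M$ (Ref. 3), and for almost cyclic coordinate descent (Ref. 4). We ask what happens when no such order is imposed.

Fix constants $0<a\le b$ and $0\le\eta<1$. A *block splitting* $(\alpha,B,C)$ consists of an index set $\alpha$ and a decomposition $M_{\alpha\alpha}=B+C$ such that
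$$v^T(B-C)v\ge 2a\|v\|^2\ \text{ for all }v,\qquad \|B\|\le b. \tag{2}$$
Given $x^k\ge0$, choose a block splitting $(\alpha_k,B^k,C^k)$ and a diagonal matrix $E^k$ with diagonal entries in $[0,\eta]$. Leave the variables outside $\alpha=\alpha_k$ unchanged, and let $x^{k+1}_\alpha$ be any solution of
$$\hat w:=w(x^k)_\alpha+B^k(x^{k+1}-x^k)_\alpha\ge0,\quad x^{k+1}_\alpha\ge E^kx^k_\alpha,\quad \hat w^T(x^{k+1}_\alpha-E^kx^k_\alpha)=0. \tag{3}$$
A solution exists if $B^k$ is a Q-matrix. We call such a sequence a *run*. It is *fair* if every index belongs to infinitely many $\alpha_k$.

Pang's scheme has $\alpha_k=\{1,\dots,n\}$ and constant $B^k$, $E^k$. The projected Gauss–Seidel method has $\alpha_k=\{i\}$, $B^k=M_{ii}>0$ and $E^k=0$.

Our first main result, Theorem 2.1, starts from a property shared by the two classes of matrices in Ref. 1. We say that $M$ has the *principal rank property* if, for every $\alpha$,
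$$M_{\alpha\alpha}v=0\ \Longrightarrow\ M_{\cdot\alpha}v=0. \tag{4}$$
This is vacuous for nondegenerate matrices. For positive semi-definite matrices it is the content of Lemma 3.3 of Ref. 1. It also occurs in Ingleton's definition of an adequate matrix (Ref. 5), but we put no sign condition on the principal minors. We show that (4) characterizes convergence in arbitrary order under summable perturbations.

Our second main result, Theorem 3.1, gives the exact condition on the lengths of the sweeps under which Pang's characterization holds for all symmetric matrices. The quasi-cyclic condition of Tseng and Bertsekas (Ref. 6) is too weak for this purpose. It characterizes a weaker conclusion (Theorem 3.2).

The closest earlier work on arbitrary orders concerns convex problems. Kiwiel (Ref. 7) proved primal convergence of free-steering dual methods. Güntürk and Thao (Ref. 8) proved finite length for products of relaxed projections onto finitely many subspaces, with relaxation parameters bounded away from 0 and 2. In finite dimensions this corresponds to a consistent positive semi-definite system without constraints. Arbitrarily small gains are allowed in the work of Hendrickx and Tsitsiklis (Ref. 9) on averaging systems.

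We use two familiar devices: induction on the number of directions (Refs. 8 and 10), and Łojasiewicz's telescoping of a root of the objective (see Ref. 11). Our counterexample exploits long moves along nearly level lines, as does Powell's cycling example (Ref. 12).

Submatrices are denoted as in Ref. 1, and $M^+$ is the Moore–Penrose inverse. Unmarked norms are Euclidean. We write $w^k=w(x^k)$ and $d^k=x^{k+1}-x^k$. The *length* of a set $I$ of consecutive steps is $L(I)=\sum_{k\in I}\|d^k\|_1$. A sequence of finite length converges.

## 2. THE PRINCIPAL RANK CASE

Only a sign condition in (3) is needed to bound the length. A step from $x\in R^n$ to $x+d$ is *admissible* if there is a block splitting $(\alpha,B,C)$ such that $d$ vanishes outside $\alpha$ and
$$d_i\hat w_i\le0\quad (i\in\alpha),\qquad\text{where }\hat w=w(x)_\alpha+Bd_\alpha . \tag{5}$$
Direct expansion then gives
$$f(x)-f(x+d)=\sum_{i\in\alpha}|\hat w_id_i|+\tfrac12d_\alpha^T(B-C)d_\alpha\ \ge\ \sum_{i\in\alpha}|\hat w_id_i|+a\|d\|^2. \tag{6}$$

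Every step (3) is admissible, since $\hat w_i>0$ forces $d_i=(E_{ii}-1)x_i\le0$. If $M$ has a positive diagonal and $\bar\omega<2$, every point SOR step with parameter in $[0,\bar\omega]$ is admissible, with $B=M_{ii}/\bar\omega$. Such steps may therefore be shortened by any rule or any constraint.

In a *perturbed sequence*, each step is either admissible or is designated a *perturbation*. The perturbations are arbitrary, except that their total length is finite. A *perturbed run* is a nonnegative perturbed sequence whose other steps have the form (3).

**Theorem 2.1.** Let $M$ be symmetric. The following statements are equivalent, where (B), (C) and (D) are asserted for every $q$ and every choice of $a,b,\eta$.

(A) $M$ has the principal rank property.

(B) There is a constant $K$ such that every finite sequence of admissible steps satisfies
$$\sum_{k<N}\|x^{k+1}-x^k\|_1\le K(\sqrt\Delta+\Delta),\qquad \Delta=f(x^0)-f(x^N).$$

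(C) Every perturbed sequence along which $f$ is bounded below has finite length.

(D) For every bounded fair perturbed run, $\{Mx^k\}$ converges.

If (A) holds and $q$ is in the range of $M$, the bound in (B) can be replaced by $K\sqrt\Delta$, with $K$ depending only on $M,a,b$.

The proof is an induction over index sets $\beta$, in which all motion outside $\beta$ is treated as a disturbance. For an admissible step, put
$$g_k(\beta)=\sum_{i\in\beta}\big(|w_i^k||d_i^k|+|d_i^k|^2\big),\qquad u_k(\beta)=\sum_{i\notin\beta}|d_i^k|.$$
For a perturbation, put $g_k(\beta)=0$ and $u_k(\beta)=\|d^k\|_1$. Let $G(I,\beta)$ and $U(I,\beta)$ be the sums of these quantities over $k\in I$, and let $\theta=a/(b+1)$.

We need three lemmas. The first restricts the descent property to $\beta$. The second constructs a potential for the variables in $\beta$. The third carries out the induction.

**Lemma 2.1.** For an admissible step $d=d^k$ and any $\beta$,
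$$(w^k_\beta)^Td_\beta+\tfrac12d_\beta^TM_{\beta\beta}d_\beta\le-\theta g_k(\beta)+2b\|d\|_1u_k(\beta).$$
In particular, $f(x^k)-f(x^{k+1})\ge\theta g_k(\{1,\dots,n\})$.

*Proof.* Since $d$ vanishes outside $\alpha$, we may assume $\beta\subseteq\alpha$. Let $\gamma=\alpha\setminus\beta$ and $s=\sum_{i\in\beta}|\hat w_id_i|$. We have
$$w^k_\beta=\hat w_\beta-B_{\beta\beta}d_\beta-B_{\beta\gamma}d_\gamma .$$
By (2) and (5), the left side of the asserted inequality is at most
$$-s-a\|d_\beta\|^2+b\|d_\beta\|\|d_\gamma\|.$$
The same expression for $w^k_\beta$ gives
$$g_k(\beta)\le s+(b+1)\|d_\beta\|^2+b\|d_\beta\|\|d_\gamma\|.$$
Since $\theta\le1$, the two estimates imply the lemma. ∎

Call $\beta$ *consistent* if $w(x)_\beta=0$ for some $x\in R^n$. Subsets of a consistent set are consistent. The image of $x\mapsto w(x)_\beta$ is closed, so there is $\delta>0$ such that $\|w(x)_\beta\|_\infty\ge\delta$ for all $x$ and all inconsistent $\beta$.

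In the next two lemmas, the constants $K,K_0,K_1,\dots$ and $\theta_1$ are positive and depend only on $M,a,b$.

**Lemma 2.2.** Suppose that (A) holds and that $\beta$ is nonempty and consistent. Let $F(x)=\frac12w(x)_\beta^TM_{\beta\beta}^+w(x)_\beta$. Every step of a perturbed sequence satisfies
$$F(x^{k+1})-F(x^k)\le-\theta g_k(\beta)+K_0\big(\|w^k_\beta\|_\infty+\|d^k\|_1\big)u_k(\beta). \tag{7}$$

*Proof.* Taking orthogonal complements in (4) shows that $M_{\beta\cdot}$ and $M_{\beta\beta}$ have the same range. By consistency, this range contains every $w(x)_\beta$. Moreover, $M_{\beta\gamma}=M_{\beta\beta}Z$ for some $Z$, where $\gamma$ is the complement of $\beta$. With $\xi=d^k_\beta+Zd^k_\gamma$, it follows that
$$F(x^{k+1})-F(x^k)=(w^k_\beta)^T\xi+\tfrac12\xi^TM_{\beta\beta}\xi .$$
For an admissible step, $\|\xi-d_\beta^k\|\le\|Z\|u_k(\beta)$, and (7) follows from Lemma 2.1. For a perturbation, it follows from $\|\xi\|\le(1+\|Z\|)u_k(\beta)$. ∎

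**Lemma 2.3.** Suppose that (A) holds. For every finite set $I$ of consecutive steps of a perturbed sequence and every $\beta$,
$$L(I)\le K\Big(\sqrt{G(I,\beta)}+U(I,\beta)+G(I,\beta)/\delta\Big). \tag{8}$$
If $\beta$ is consistent, the last term can be omitted.

*Proof.* We use induction on $|\beta|$. If $\beta$ is empty, then $L(I)=U(I,\beta)$. Let $\beta$ be nonempty, and put $\mu=1+2\max|M_{ij}|$, so that
$$\|w(x')-w(x)\|_\infty\le\tfrac\mu2\|x'-x\|_1 .$$

Cut $I$ into consecutive pieces as follows. A piece starting at $x^s$, with $r=\|w^s_\beta\|_\infty$, ends with the first step after which its length is at least $r/\mu$. Such a piece is called *complete*. Only the last piece can be incomplete.

Consider any piece $J$, and abbreviate $L=L(J)$, $G=G(J,\beta)$, $U=U(J,\beta)$. Choose $i\in\beta$ with $|w_i^s|=r$. Then $|w_i^k|\ge r/2$ at the start of each step of $J$.

Let $\ell$ be the sum of $|d_i^k|$ over the admissible steps of $J$, excluding the last step of $J$. Then $\ell\le r/\mu$ and $\ell r/2\le G$, so $\ell^2\le2G$. If the last step is admissible, it has $|d_i^k|\le\sqrt G$. Hence
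$$U(J,\beta\setminus\{i\})\le U+3\sqrt G,\qquad G(J,\beta\setminus\{i\})\le G .$$
The induction hypothesis gives
$$L\le K_1\big(\sqrt G+U+G/\delta\big), \tag{9}$$
without the last term if $\beta$ is consistent. It remains to add these estimates without a loss that depends on the number of pieces.

Suppose first that $\beta$ is inconsistent. A complete piece has $L\ge\delta/\mu$. Since $K_1\sqrt G\le L/2+K_1^2G/(2L)$, (9) yields
$$L\le K_2(U+G/\delta).$$
Summing over the complete pieces, and using (9) for the incomplete one, gives (8).

Now suppose that $\beta$ is consistent. Let $J$ be a complete piece from $x^s$ to $x^t$. Since $r\le\mu L$, we have $\|w_\beta^k\|_\infty\le2\mu L$ for $s\le k\le t$. Therefore
$$|F(x^s)|\le K_3^2L^2,\qquad |F(x^t)|\le K_3^2L^2. \tag{10}$$
By (9) and $U\le L$, we have $L^2\le2K_1^2(G+LU)$. Summing (7) over $J$ thus gives
$$F(x^s)-F(x^t)\ge\theta_1L^2-K_4LU. \tag{11}$$
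Define $\Psi(x)=\operatorname{sgn}(F(x))\sqrt{|F(x)|}$ and $K_5=4K_3/\theta_1$. We claim that
$$L\le K_5\big(\Psi(x^s)-\Psi(x^t)\big)+K_6U. \tag{12}$$
This is trivial if $L=0$, so let $L>0$.

If $U\le\theta_1L/(2K_4)$, then $F$ drops by at least $\theta_1L^2/2$, by (11). On the interval given by (10), the signed square root has slope at least $1/(2K_3L)$. So $\Psi$ drops by at least $L/K_5$, and (12) holds.

Otherwise $L\le2K_4U/\theta_1$, while (10) gives $\Psi(x^s)-\Psi(x^t)\ge-2K_3L$. Then (12) holds with $K_6=2K_4(1+2K_3K_5)/\theta_1$.

Sum (12) over the complete pieces. The terms in $\Psi$ telescope. By (10), the two remaining values of $|\Psi|$ are at most $K_3$ times the lengths of the first and the last complete piece, respectively. Bound these two lengths, and that of the incomplete piece, by (9). This gives (8) without its last term. ∎

*Proof of Theorem 2.1.* (A) ⟹ (B). Apply Lemma 2.3 with $\beta=\{1,\dots,n\}$. Then $U=0$, and $G\le\Delta/\theta$ by Lemma 2.1. This $\beta$ is consistent when $q$ is in the range of $M$, which also proves the last assertion of the theorem.

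(A) ⟹ (C). Take the same $\beta$. Let $I$ start at $x^s$, and let $P$ be the total length of the perturbations from then on. A perturbation $d$ in $I$ changes $f$ by at most $(\|w^s\|_\infty+\mu L(I))\|d\|_1$. Hence
$$\theta G(I,\beta)\le f(x^s)-\inf_kf(x^k)+\big(\|w^s\|_\infty+\mu L(I)\big)P .$$
By (8), $L(I)\le K'(1+G(I,\beta)+P)$, with $K'$ independent of $I$. Fix $s$ so large that $K'\mu P\le\theta/2$. The two inequalities then bound $L(I)$ independently of where $I$ ends.

(C) ⟹ (D). A perturbed run is a perturbed sequence, and $f$ is bounded on bounded sets.

It remains to show that both (B) and (D) fail if (A) fails. In that case there are $\alpha$ and $j\notin\alpha$ such that $M_{\alpha j}$ is not orthogonal to the null space of $M_{\alpha\alpha}$. Write
$$M_{\alpha j}=p+M_{\alpha\alpha}z,\qquad M_{\alpha\alpha}p=0,\quad p\ne0 .$$
Extend $p$ and $z$ by zeros, and put $y=e_j-z$, where $e_j$ is the $j$-th unit vector. Then
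$$(My)_\alpha=p_\alpha,\qquad (Mp)_\alpha=0,\qquad (Mp)_j=\|p\|^2 .$$
Let $e$ be the vector of ones, $q=-Me$, and $x(t,\varepsilon)=e-tp+\varepsilon y$. Choose $t_0>0$ so that $x(t,\varepsilon)>0$ for $|t|,|\varepsilon|\le t_0$.

We have $w(x(t,\varepsilon))_\alpha=\varepsilon p_\alpha$. Put $\lambda=\|M\|+1$. Within the range just chosen, the step (3) on the block $\alpha$, with $B=\lambda I$ and $E=0$, replaces $t$ by $t+\varepsilon/\lambda$.

For an integer $N\ge\lambda$, put $\varepsilon=\lambda t_0/N$. Then $N$ steps lead from $x(0,\varepsilon)$ to $x(t_0,\varepsilon)$. Their length is $t_0\|p\|_1$, while $f$ decreases by $t_0\varepsilon\|p\|^2$. Letting $N\to\infty$ contradicts (B).

Next form a loop. Perturb $e$ to $x(0,\varepsilon)$ and take these $N$ steps. Perturb to $x(t_0,-\varepsilon)$ and take $N$ steps to $x(0,-\varepsilon)$. Perturb back to $e$, and take a step on all the variables with $B=\lambda I$, which leaves $e$ fixed. The perturbations have length $4\varepsilon\|y\|_1$.

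Repeating the loop, with $N$ doubled each time, gives a bounded fair perturbed run. Along it, $(Mx^k)_j$ oscillates with amplitude tending to $t_0\|p\|^2$. This contradicts (D). ∎

To return to the complementarity problem, let $\mathcal V$ be the finite set of the numbers $-\frac12q_\beta^TM_{\beta\beta}^+q_\beta$, with the value 0 for empty $\beta$. If $x$ vanishes outside $\beta$ and $q_\beta$ is in the range of $M_{\beta\beta}$, then
$$f(x)=-\tfrac12q_\beta^TM_{\beta\beta}^+q_\beta+\tfrac12w(x)_\beta^TM_{\beta\beta}^+w(x)_\beta . \tag{13}$$

**Lemma 2.4.** Let $M$ be any symmetric matrix. The limit $x^*$ of a convergent fair run, perturbed or not, solves LCP$(q,M)$, and $f(x^*)\in\mathcal V$.

*Proof.* Along the steps with $i\in\alpha_k$, we have $0\le\hat w_i\to w(x^*)_i$. If $x_i^*>0$, then eventually $x_i^{k+1}>\eta x_i^k$, so $\hat w_i=0$. Thus $x^*$ is a solution. Apply (13) with $\beta$ its support. ∎

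**Corollary 2.1.** Let $M$ be symmetric with the principal rank property; in particular, $M$ may be nondegenerate or positive semi-definite. Let any fair sequence of block splittings and matrices $E^k$ be given, with each $B^k$ a Q-matrix. The following are equivalent.

(E) $f$ is bounded below for $x\ge0$.

(F) For every $x^0\ge0$, every resulting run has finite length and converges to a solution of LCP$(q,M)$.

*Proof.* (E) implies (F) by Theorem 2.1 and Lemma 2.4. If (F) holds, then (6) and Lemma 2.4 give $f(x^0)\ge\min\mathcal V$ for all $x^0\ge0$. ∎

*Remark.* Theorem 2.1 does not assert that every matrix violating (4) has a divergent unperturbed run with $f$ bounded below. The next section shows that some do.

## 3. THE GENERAL SYMMETRIC CASE

Let $m_1,m_2,\dots$ be positive integers, and put
$$T_0=0,\qquad T_j=m_1+\dots+m_j,\qquad S_j=\frac1{m_1}+\dots+\frac1{m_j}.$$
A run *has sweep lengths* $\{m_j\}$ if, for every $j$, each index belongs to some $\alpha_k$ with $T_{j-1}\le k<T_j$. No perturbations occur in this section.

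**Theorem 3.1.** Let $m_j\ge6$ for all $j$. The following statements are equivalent.

(G) $S_j/\log T_j\to\infty$.

(H) For every symmetric problem satisfying (E) and every choice of $a,b,\eta$, each run with sweep lengths $\{m_j\}$ has finite length and converges to a solution.

(I) For every symmetric problem in six variables with positive diagonal and satisfying (E), each projected Gauss–Seidel run with sweep lengths $\{m_j\}$ is bounded.

**Theorem 3.2.** Let $m_j\ge6$ for all $j$. The following statements are equivalent.

(G)′ $S_j\to\infty$.

(H)′ Each run considered in (H) satisfies $\liminf_k\|\min(x^k,w^k)\|_\infty=0$.

Condition (G) holds if $m_j=o(j)$. It fails if $m_j/j$ has a positive limit, however small, although the quasi-cyclic condition (G)′ then holds. The restriction $m_j\ge6$ is used only for necessity.

Sufficiency rests on the following variant of the cost-to-go estimate of Refs. 3 and 4.

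**Lemma 3.1.** Let $I$ be a finite set of consecutive steps of a run in which every index is chosen. Let $x$ be its final point, $\Delta$ the decrease of $f$ over $I$, and $\sigma=L(I)+\sqrt\Delta$. Then
$$\|\min(x,w(x))\|_\infty\le K\sigma,\qquad \min\{1,\operatorname{dist}(f(x),\mathcal V)\}\le K\sigma^2,$$
where $K$ depends only on $q,M,a,b,\eta$.

*Proof.* For each $i$, consider the last step $k\in I$ with $i\in\alpha_k$, and let $v_i\ge0$ be the value of $\hat w_i$ at that step. Then $x_i=x_i^{k+1}$ and $w(x)_i=v_i+O(\sigma)$.

Let $\beta=\{i:v_i=0\}$. For $i\notin\beta$, (3) gives $x_i=E^k_{ii}x_i^k\le|d_i^k|/(1-\eta)$. Hence $x_i=O(\sigma)$ and, by (6), $x_iv_i=O(\sigma^2)$. The first assertion follows.

Let $x'$ be obtained from $x$ by setting the components outside $\beta$ to zero. The preceding estimates give
$$f(x')=f(x)+O(\sigma^2),\qquad w(x')_\beta=q_\beta+M_{\beta\beta}x_\beta=O(\sigma).$$
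If $q_\beta$ is in the range of $M_{\beta\beta}$, apply (13) to $x'$. Otherwise $\sigma$ is bounded below by a positive constant, and the second assertion holds for $K$ large enough. ∎

Necessity rests on one family of problems. For $0<\kappa<1$, let
$$f=\tfrac12(y^2+z^2)+t(y+z)+\tfrac\kappa4(t+u)^2+\tfrac\kappa4(t-v_++v_-)^2, \tag{14}$$
with the constraints $t,y,z,u\ge-1$ and $v_+,v_-\ge0$. Translating the first four variables gives, up to a constant, a function (1) on $R^6_+$ whose matrix has a positive diagonal.

The first three terms of (14) form a quadratic in four variables whose Hessian has nonnegative entries and a positive diagonal. This quadratic is bounded below on the translated orthant. The last term is nonnegative, so (E) holds.

**Lemma 3.2.** Let $n_1,n_2,\dots$ be positive integers and $R_\nu=\sum_{i\le\nu}1/n_i$. Problem (14) has a projected Gauss–Seidel run, divided into consecutive *trips*, with the following properties.

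(i) Trip $\nu$ updates all six variables and has $3n_\nu+3$ steps. It can be lengthened arbitrarily by steps that change nothing.

(ii) After $\nu$ trips, $v_++v_-\ge\frac\nu2e^{-2\kappa R_\nu}$.

(iii) If $\{R_\nu\}$ is bounded, then $\|\min(x^k,w^k)\|_\infty$, taken in the translated variables, is bounded away from zero.

*Proof.* The equations
$$\rho_\nu=\big(1+\kappa(1+\rho_{\nu+1})/n_\nu\big)^{-1},\qquad\nu\ge1,$$
have a solution with all $\rho_\nu\in(0,1)$. Indeed, their right side defines a contraction with constant $\kappa$ on the sequences with entries in $[0,1]$, under the supremum norm.

Put $\varepsilon_0=1/2$, $\varepsilon_\nu=\rho_\nu\varepsilon_{\nu-1}$ and $t_\nu=(-1)^\nu\varepsilon_\nu$. Then $\{\varepsilon_\nu\}$ decreases, and
$$t_{\nu+1}=t_\nu+\frac{n_\nu}{\kappa}(t_\nu+t_{\nu-1}),\qquad \varepsilon_\nu\ge\tfrac12e^{-2\kappa R_\nu}. \tag{15}$$

At the start of trip $\nu$ we require that $t=t_\nu$, that $\{y,z\}=\{-t_\nu,-t_{\nu-1}\}$, and that the last two squares in (14) vanish. For $\nu=1$ this is arranged by the choice of the starting point, with $u=v_-=\varepsilon_1$ and $v_+=0$.

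A *move* consists of three updates. First update $t$, which changes it by $-(y+z)/\kappa$. Then update $u$. Finally update $v_+$ if $t$ increased, and $v_-$ if it decreased. After the move both squares vanish again, and $v_++v_-$ has grown by the distance travelled by $t$.

Trip $\nu$ begins with two updates that change nothing. One is of whichever of $y,z$ equals $-t_\nu$. The other is of whichever of $v_+,v_-$ the moves of this trip will not use. Then come $n_\nu$ moves, which by (15) carry $t$ monotonically to $t_{\nu+1}$. Last, update whichever of $y,z$ equals $-t_{\nu-1}$. It becomes $-t_{\nu+1}$, as required for the next trip.

Throughout, $t,y,z,u$ stay in $[-\frac12,\frac12]$, and $v_\pm$ never decrease. Thus the constraints do not alter any update. Repeating the last update changes nothing, which completes (i).

Trip $i$ adds $\varepsilon_i+\varepsilon_{i+1}$ to $v_++v_-$. The sum after $\nu$ trips is therefore at least $\nu\varepsilon_\nu$, and (ii) follows from (15).

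If $\{R_\nu\}$ is bounded, then $\varepsilon_\nu\downarrow\varepsilon_\infty>0$. At every iterate,
$$|\partial f/\partial y-\partial f/\partial z|=|y-z|\ge2\varepsilon_\infty .$$
Both $y$ and $z$ are at distance at least $1/2$ from their bounds. This proves (iii). ∎

*Proof of Theorem 3.2.* Let $\Delta_j$ and $\sigma_j$ be the quantities of Lemma 3.1 for sweep $j$. By (6) and the Cauchy–Schwarz inequality,
$$\sigma_j^2\le K'm_j\Delta_j \tag{16}$$
for a constant $K'$. Under (E), $\sum\Delta_j<\infty$. So (G)′ implies $\liminf\sigma_j=0$, and Lemma 3.1 gives (H)′.

Conversely, suppose that $\{S_j\}$ is bounded. Fill sweep $j$ with one trip having
$$n_j=\lfloor m_j/3\rfloor-1\ge m_j/8. \tag{17}$$
Then $R_j\le8S_j$, and Lemma 3.2(iii) contradicts (H)′. ∎

*Proof of Theorem 3.1.* (G) ⟹ (H). Let $f^*=\lim f(x^k)$ and $\phi_j=f(x^{T_j})-f^*$. Since (G) implies (G)′, we have $\liminf\sigma_j=0$. Thus $f^*\in\mathcal V$ by Lemma 3.1. For large $j$, the distance from $f(x^{T_j})$ to $\mathcal V$ is therefore $\phi_j<1$. Lemma 3.1 and (16) give
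$$\phi_j\le KK'm_j(\phi_{j-1}-\phi_j).$$
With $c=1/(1+KK')$, this implies $\phi_j\le e^{-c/m_j}\phi_{j-1}$. Hence $\phi_j=O(e^{-cS_j})$.

For each integer $p$, group together the sweeps with $p<S_j\le p+1$. Over this group, $f$ decreases by $O(e^{-cp})$. By (G), the group contains at most $e^{cp/2}$ steps when $p$ is large. By (6) and the Cauchy–Schwarz inequality, its length is $O(e^{-cp/4})$. The run thus has finite length, and Lemma 2.4 applies.

(H) ⟹ (I). The runs in (I) are among those in (H).

(I) ⟹ (G). Suppose that $S_j\le H\log T_j$ for some constant $H$ and infinitely many $j$. We fill the sweeps with trips so that, for some $H'$,
$$R_\nu\le H'\log\nu\quad\text{for infinitely many }\nu. \tag{18}$$
Choosing $\kappa$ with $2\kappa H'<1$ then gives an unbounded run, by Lemma 3.2(ii).

Suppose first that infinitely many of these $j$ satisfy $\max_{i\le j}m_i\le j$. For them, $T_j\le j^2$ and $S_j\le2H\log j$. One trip per sweep, as in (17), gives (18).

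Otherwise, for all large such $j$, an index $i\le j$ maximizing $m_i$ satisfies $m_i>j$ and $S_i\le2H\log m_i$. We can therefore choose $j_1<j_2<\cdots$ with
$$S_{j_p}\le2H\log m_{j_p},\qquad \log m_{j_p}\ge p .$$
Put $N_p=\lfloor\sqrt{m_{j_p}/6}\rfloor$. Fill sweep $j_p$ with $N_p$ trips of $N_p$ moves each. These fit, because $N_p(3N_p+3)\le m_{j_p}$, and together they add 1 to $R_\nu$. Fill the other sweeps as in (17).

At the end of sweep $j_p$, the number $\nu$ of trips is at least $N_p$, and
$$R_\nu\le8S_{j_p}+p\le(16H+1)\log m_{j_p}.$$
For large $p$, $\log m_{j_p}\le3\log N_p$. This proves (18). ∎

For the matrices of Section 2, the sweep lengths do not even affect the guaranteed rate per sweep.

**Corollary 3.1.** Suppose that $M$ is symmetric and that (A) and (E) hold. There is $\rho<1$, depending only on $q,M,a,b,\eta$, such that every run with any sweep lengths satisfies $\sup_{k\ge T_j}\|x^k-x^*\|=O(\rho^j)$, where $x^*$ is its limit.

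*Proof.* By (B), once $\Delta_j\le1$, inequality (16) holds without the factor $m_j$. Also $f(x^*)\in\mathcal V$ by Lemma 2.4. The preceding proof then shows that $\phi_j$ eventually decreases by a fixed factor in each sweep. Apply (B) to the steps after $T_j$. ∎

## 4. APPLICATIONS TO LAGRANGIAN RELAXATION

Consider the program
$$\text{minimize } c^Tz+\tfrac12z^TDz\quad\text{subject to }Az\ge h, \tag{19}$$
with $D$ symmetric positive definite. Its multipliers are the solutions of LCP$(q,M)$, where
$$M=AD^{-1}A^T,\qquad q=-h-AD^{-1}c .$$
A dual iterate $x^k$ induces $z^k=D^{-1}(A^Tx^k-c)$, and $w^k=Az^k-h$. Condition (E) is equivalent to the feasibility of (19). For a feasible program, Corollary 2.1 therefore gives convergence of both the primal vectors and the multipliers along every fair run, with no constraint qualification.

Lagrangian relaxation needs a further argument. At step $k$ it retains the constraints in a set $\alpha_k$, prices the others at their current multipliers, and takes for $x^{k+1}_{\alpha_k}$ any multiplier vector of the resulting subprogram. In Ref. 1 the sets $\alpha_k$ are chosen cyclically and share a common part.

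This is (3) with $B^k=M_{\alpha_k\alpha_k}$ and $E^k=0$, except that (2) fails when $B^k$ is singular. Primal convergence in arbitrary order belongs to the theory of Ref. 7. Theorem 2.1 adds a bound on the whole primal path.

**Theorem 4.1.** Suppose that (19) is feasible. There is a constant $K$, depending only on its data, such that Lagrangian relaxation from any $x^0\ge0$, in any order and with any choice of multipliers, satisfies
$$\sum_k\|z^{k+1}-z^k\|\le K(\sqrt\Delta+\Delta),\qquad\Delta=f(x^0)-\min_{x\ge0}f(x).$$
If the order is fair, $\{z^k\}$ converges to the solution of (19).

*Proof.* Each step $d=d^k$ satisfies $d_iw_i^{k+1}\le0$ for all $i$. Consider the linear program of minimizing $-(w^{k+1})^T\tilde d$ subject to $M\tilde d=Md$, where each $\tilde d_i$ must be a nonnegative multiple of $d_i$. The vector $d$ is feasible and the objective is nonnegative. So there is a basic optimal solution $\tilde d^k$.

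Its support $\beta$ indexes linearly independent columns of $M$. By (4), $M_{\beta\beta}$ is positive definite. Moreover,
$$w^k_\beta+M_{\beta\beta}\tilde d^k_\beta=w_\beta^{k+1}.$$
Define $\tilde x^0=x^0$ and $\tilde x^{k+1}=\tilde x^k+\tilde d^k$. Then $w(\tilde x^k)=w^k$, and all steps of $\{\tilde x^k\}$ are admissible, with $a,b$ depending only on $M$. This sequence may leave the orthant, which (B) allows.

Its $k$-th step decreases $f$ by $-(w^{k+1})^T\tilde d^k+\frac12d^TMd$. By the choice of $\tilde d^k$, this is at most $f(x^k)-f(x^{k+1})$. Finally, $M\tilde d^k=Md$ implies $A^T\tilde d^k=A^Td$, so $z^{k+1}-z^k=D^{-1}A^T\tilde d^k$. The bound now follows from (B).

Let $z^*=\lim z^k$ and $w^*=Az^*-h$, and suppose that the order is fair. Then $w^*\ge0$. If $w_i^*>0$, then $x_i^k=0$ for all large $k$. Hence $Dz^k+c=A^Tx^k$ eventually lies in the cone generated by the constraint normals active at $z^*$. This cone is closed, so $z^*$ satisfies the Karush–Kuhn–Tucker conditions. ∎

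## 5. ON SCALED GRADIENT METHODS

First-order interior methods for minimizing $f$ subject to $Ax=h$, $x\ge0$ use steps
$$d^k=\arg\min\big\{(w^k)^Td+\tfrac12d^TD_k^{-1}d:\ Ad=0\big\}, \tag{20}$$
where $D_k$ is a positive diagonal matrix that includes the step size. Typically its entries are proportional to a power of the $x_i^k$, and some of them tend to zero (Ref. 13). For convex $f$ and suitably bounded $D_k$, convergence of the iterates does not depend on how the scaling is chosen.

**Theorem 5.1.** Let $M$ be symmetric positive semi-definite, and let $\tau>0$ satisfy $\tau\|M\|<2$. Let the $D_k$ be arbitrary diagonal matrices with diagonal entries in $(0,\tau]$. Every sequence generated by (20) along which $f$ is bounded below has finite length.

*Proof.* Let the $r$ columns of $N$ be a basis of the null space of $A$; we may assume $r\ge1$. Then $d^k=-P_kw^k$, where
$$P_k=N(N^TD_k^{-1}N)^{-1}N^T\preceq D_k\preceq\tau I .$$
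We expand the inverse by the Cauchy–Binet formula, as is customary for weighted least squares (Ref. 14):
$$\operatorname{adj}(N^TD_k^{-1}N)=\sum_{|\gamma|=r-1}\Big(\prod_{i\in\gamma}(D_k)_{ii}^{-1}\Big)c_\gamma c_\gamma^T .$$
Here $c_\gamma$ is the vector of signed maximal minors of $N_{\gamma\cdot}$, with $c_\emptyset=1$ if $r=1$. Thus $P_k=W\Lambda_kW^T$, where $\Lambda_k$ is positive diagonal and the columns of the fixed matrix $W$ are the nonzero vectors $Nc_\gamma$.

Let $\tilde f(y)=f(x^0+Wy)$. Then $x^k=x^0+Wy^k$, where
$$y^0=0,\qquad y^{k+1}=y^k-\Lambda_k\nabla\tilde f(y^k).$$
The matrix $\tilde M=W^TMW$ of $\tilde f$ is positive semi-definite, so it has the principal rank property.

Choose $\varepsilon>0$ such that $\tau'=\tau+\varepsilon\|W\|^2$ satisfies $\tau'\|M\|<2$. Put $B^k=(\Lambda_k+\varepsilon I)^{-1}$. The steps of $\{y^k\}$ satisfy (5), and $\|B^k\|\le1/\varepsilon$.

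Since $W(B^k)^{-1}W^T\preceq\tau'I$, we have $W^TW\preceq\tau'B^k$. Consequently,
$$2B^k-\tilde M\succeq(2-\tau'\|M\|)B^k,\qquad B^k_{ii}\ge\|W_{\cdot i}\|^2/\tau' .$$
So (2) holds with constants independent of $k$, and Theorem 2.1 applies to $\{y^k\}$. ∎

Theorem 5.1 does not assert that the limit is optimal. That requires a lower bound on the steps, which the theorem does not impose.
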